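# All-Integer Algorithms with Random Costs: Fixed Constraints on Which the Methods of Glover and Gomory Stall Under the First-Column Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iteration of Glover's pseudo primal-dual method gains at least as much as a dual simplex pivot on the same column, and its recovery phase is finite even for irrational costs. We ask whether the method, like the simplex method, needs a number of iterations that does not depend on the precision of the costs, at least for typical costs. For feasible problems in two variables the answer is yes.

With 80 variables, and the rule that selects the first violated constraint, the answer is no. For each ε > 0 we construct an integer constraint system whose linear relaxation has the same integer optimum for all positive costs. If the costs are independent and uniform in (0,1], then with probability at least 1 − ε the method runs forever. If they are uniform in {1, …, B}, then for every B it needs more than B iterations with probability at least 1 − ε. The same statements hold for Gomory's all-integer algorithm under the same rule.

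## 1. Introduction.

Glover [4] uses the integrality of the costs twice. The first use is in proving that dual feasibility is restored, and his Remark 5 shows that it can be avoided. The second is in the appeal to Gomory's convergence proof [5]. One might hope to avoid this use as well. By Theorem 5 of [4] each iteration matches a simplex pivot, and the number of lexicographic simplex pivots is bounded in terms of the constraints alone. Failing such a bound, one might expect the bad cost vectors to be rare.

We show that they can be nearly all cost vectors. Under the rule that selects the first violated constraint, there is a fixed constraint system on which most real costs give an infinite run. On the same system, most integer costs give a run exponential in their number of digits. Every cost coefficient is random, and the constraints do not change as the precision grows.

Section 2 gives the notation. Section 3 describes the idea informally and relates it to earlier work. Section 4 specifies a computation that the tableau will be made to perform. The theorems are stated and proved in Section 5, and Section 6 contains an example and comments on their scope.

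## 2. Notation and Description of the Problem.

The problem is

(1)  Minimize $wb$ subject to $wA\ge c$, $w$ integer,

where $w$ has $m$ components, $A=(A^0,I)$ and $c=(c^0,0)$ are integer, and $b>0$ is real.

Each upper row of the tableau has the form $(-db,\,dA)$, and we call the integer vector $d$ itself a *row*. The rows $d^1,\dots,d^m$ form a basis of $\mathbb Z^m$ and are initially the unit vectors. The bottom of the tableau is $(xb,\,c-xA)$, where the *trial solution* $x$ is initially 0. Write $d\succ0$ if $(-db,\,dA)$ is lexicographically negative. This defines a total order compatible with addition, in which $db>0$ implies $d\succ0$.

A column is a constraint $\phi(w)\ge\gamma$. Its *form* is $\phi$, its *entry* in row $d$ is $\phi(d)$, and its *violation* is $\nu=\gamma-\phi(x)$. A pivot on $d^s$ with divisor $\lambda$ is

$$d^i\leftarrow d^i-\lceil\phi(d^i)/\lambda\rceil d^s\quad(i\ne s),\qquad x\leftarrow x+\lceil\nu/\lambda\rceil d^s.\tag{2}$$

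An *iteration* selects a violated column and chooses $d^s$ among the rows with positive entries.

- Glover's method takes the least $d^s/\phi(d^s)$ and puts $\lambda=\phi(d^s)$. While some row is $\prec0$, its recovery phase negates a specified such row and pivots on it, with its entry as divisor.
- Gomory's algorithm takes the least $d^s$, and the least $\lambda\ge\phi(d^s)$ that keeps every row $\succ0$.

The *first-column rule* selects the first violated column. It is one of the rules for which Gomory proved finiteness with integer costs. Multiplying a constraint by a positive number affects neither algorithm, so we allow rational coefficients.

A violated column gives a *plain pivot* on $d^s$ if it can be scaled so that $\phi(d^s)=1$ and $0<\nu\le1$, and if (2) with $\lambda=1$ then leaves every row $\succ0$. A plain pivot adds $d^s$ to $x$. It adds $hd^s$ to any other row with integer entry $-h$, and it does not change a row with entry in $(-1,0]$.

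## 3. An Outline of the Argument.

**3.1. Endless progress.**—Suppose that several constraints are tight at the optimum $w^*$, and that $w^*-x$ is a row. A plain pivot on another row preserves this situation. The method can therefore go on using these constraints until its accumulated gain approaches $w^*b$. To prevent this from ever happening, we make the gains summable.

**3.2. Shrinking the gains.**—Our forms will vanish on a lattice $K$ of rank two. Modulo $K$ the tableau will be periodic. Within $K$ it will run the Euclidean algorithm on the costs of two generators, and it will use these generators to reduce the cost of every row that serves as a pivot. The latter step is needed because no row can be assumed to have a zero or small cost.

**3.3. The order of the pivots.**—Some rows act as a clock, which causes the constraints to become violated in the intended order. At the end of each period, one pivot on a specially prepared row resets the clock.

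**3.4. Relation to earlier work.**—Long runs of Gomory's algorithms on specially chosen data go back to Finkelstein [3] and to Jeroslow and Kortanek [6]. Mathis [8] gave examples on which the rudimentary primal algorithm does not converge. Our result instead survives random perturbation of all the costs, in the spirit of smoothed analysis [9]. We know of no earlier result of this kind for a cutting plane algorithm with fixed constraints. The recent finite methods of Lee [7] admit real constraint data but require rational costs.

Two ideas have precedents elsewhere. Backman and Huynh [1] obtain infinite Ford–Fulkerson runs by imitating the Euclidean algorithm, and Disser and Skutella [2] make the simplex method carry out an unrelated computation.

## 4. The Routine.

We work in $\mathbb Z^{78}$ with an arbitrary total order $\succ$ compatible with addition. There are twelve *data rows*. For $j=1,2$, *group* $j$ consists of two *triples*, $X_{j1},X_{j2},X_{j3}$ and $Y_{j1},Y_{j2},Y_{j3}$. The *control rows* are $P,Q,F,F',U$ and the *clock rows* $G_1,\dots,G_{61}$. In terms of the current rows, put

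$$\kappa_j=\sum_{i=1}^3(X_{ji}-Y_{ji}),\qquad\kappa=\kappa_1+\kappa_2,\qquad\delta=Q-P.$$

Fix a reference basis bearing these names, and let $K$ be the lattice generated by its $\kappa_1,\kappa_2$. All classes and congruences are modulo $K$. A row is *standard* if it is congruent to the reference vector of the same name. When the data rows are standard, the current $\kappa_1,\kappa_2$ are again a basis of $K$. Let $u$ and $g_i$ be the reference coordinates along $U$ and $G_i$. They vanish on $K$.

A *transfer* adds $\kappa_j$ or $-\kappa_j$ to a row outside group $j$. It keeps that row standard.

Call a row *regulated* unless it is $Q$, $X_{11}$ or $X_{21}$. Put $C_R=5$ if $R$ is one of the $Y$ rows, and $C_R=2$ for the other regulated rows. To *reduce* $R$ is to execute the following instruction $2C_R$ times.

> If $\delta+R-C_R\kappa\succ0$, subtract $\kappa_2$ from $R$, using $\kappa_1$ instead when $R$ is in group 2. Accompany this by the transfer on $X_{j1}$ (when $R$ is in group $j$) or on $Q$ (when $R=P$) that restores $\kappa_1,\kappa_2$ and $\delta$.

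The *routine* consists of three steps.

1. Reduce every regulated row. If $\delta-2\kappa_2\succ0$, subtract $\kappa_2$ from $Q$ and from $X_{11}$.
2. Reduce every regulated row. If $\delta-2\kappa_1\succ0$, subtract $\kappa_1$ from $Q$ and from $X_{21}$.
3. Add $\kappa_1$ to $Q$. If now $\delta-\kappa\succ0$, subtract $\kappa_1$ and $\kappa_2$ from $Q$.

It will be applied to standard rows satisfying

$$\kappa_1,\kappa_2\succ0,\qquad0\prec\delta\prec\kappa,\qquad(C_R-2)\kappa\prec R\prec2C_R\kappa\quad(R\text{ regulated}).\tag{3}$$

These conditions give $0\prec Q\prec5\kappa$ and $\kappa\prec X_{j1}\prec31\kappa$. Thus every row lies between $0$ and $31\kappa$.

## 5. Lemmas, Theorems, and Proofs.

**Theorem 1.** For each $\varepsilon\in(0,1)$ there is an integer system $wA\ge c$ with $m=80$, and with a number of columns independent of $\varepsilon$, having the following properties. One integer vector $w^*$ is the unique optimum of (1) and of its linear relaxation for every $b>0$. Under the first-column rule, both Glover's method and Gomory's algorithm behave as follows.

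(i) If $b$ is uniform in $(0,1]^m$, then with probability at least $1-\varepsilon$ the algorithm never stops, and $xb<\varepsilon\,w^*b$ throughout.

(ii) If $B$ is any positive integer and $b$ is uniform in $\{1,\dots,B\}^m$, then with probability at least $1-\varepsilon$ the algorithm has not stopped after $B$ iterations, and still $xb<\varepsilon\,w^*b$.

The proof rests on six lemmas.

**Lemma 1.** If the selected column gives a plain pivot, the iteration of either algorithm consists of that pivot.

**Proof of Lemma 1.** If $i\ne s$ and $\phi(d^i)>0$, then $d^i\succ\lceil\phi(d^i)\rceil d^s$. Hence $d^i\succ d^s$ and $d^i/\phi(d^i)\succ d^s$. Both algorithms therefore choose $d^s$ and $\lambda=1$, and no recovery is needed. ∎

**Lemma 2.** The routine preserves (3), and every row is $\succ0$ after each transfer.

**Proof of Lemma 2.** Let $\kappa_{\max}$ and $\kappa_{\min}$ be the larger and smaller of $\kappa_1,\kappa_2$. In reducing $R$, a successful test implies $R\succ(C_R-1)\kappa$, so the subtraction preserves (3). A failed test implies $R\prec C_R\kappa\prec2C_R\kappa_{\max}$. If all $2C_R$ tests succeed, the final $R$ is less than $2C_R(\kappa-\kappa_{\min})$. In either case the reduction leaves $R\prec2C_R\kappa_{\max}$.

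If the last test of Step 1 succeeds, then $2\kappa_2\prec\delta\prec\kappa$, so $\kappa_1=\kappa_{\max}$. The transfers lower $\kappa_1$ and $\delta$ by $\kappa_2$. The new $\kappa$ is the old $\kappa_{\max}$, and (3) follows. Step 2 is symmetric.

Step 3 reduces $\delta+\kappa_1$ modulo $\kappa$. The result is not 0, since $\delta\notin K$. Finally, within one instruction a row is changed either once or twice downward, so positivity at the end gives positivity after each transfer. ∎

For positive numbers $\theta_1,\theta_2$, let $r_0\ge r_1>r_2>\cdots$ be the positive terms of their Euclidean remainder sequence, beginning with the two numbers themselves. Put

$$\Sigma=\sum_{i\ge1}r_{i-1}^2/r_i.$$

Let $\rho$ be the last term, or 0 if the sequence is infinite.

**Lemma 3.** Suppose that (3) holds, that $db>0$ implies $d\succ0$, and that $\theta_j=\kappa_jb>0$ for $j=1,2$. Then the values of $\kappa b$ at the beginnings of the first $t$ executions of the routine have sum at most $90\Sigma+2\rho t$.

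**Proof of Lemma 3.** The pair $(\kappa_1b,\kappa_2b)$ follows the subtractive Euclidean algorithm until its members are equal. From then on $\kappa b\le2\rho$.

Consider an unequal pair, with sum $\sigma$ and absolute difference $D$. Step 3 changes $\delta$ by $+\kappa_1$ or by $-\kappa_2$. While the pair is unchanged, two successive changes of the second kind would require $\delta\succ2\kappa_2$ beforehand. Two of the first kind leave $\delta\succ2\kappa_1$ afterward. Hence the two kinds alternate in the executions that leave the pair unchanged, except possibly in the last of them.

Two alternating changes move $\delta b$ by $D$ in a fixed direction, and $0\le\delta b\le\sigma$. So at most $2\sigma/D+3\le5\sigma/D$ executions begin with this pair. They contribute at most $5\sigma^2/D$.

Now take the pairs with smaller member $r_i$. At most $r_{i-1}/r_i$ of them have $D\ge r_i$, and for these $\sigma^2/D\le9D\le9r_{i-1}$. The only other possibility is $D=r_{i+1}$, for which $\sigma^2/D\le9r_i^2/r_{i+1}$. The total of $\sigma^2/D$ is thus at most $18\Sigma$. ∎

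To *scan* a list of constraints is to go through it once, pivoting on each one that is violated when reached. All forms in Lemmas 4 and 5 vanish on $K$, so their entries and violations depend only on classes.

**Lemma 4.** Fix the class of $x$. There is a finite list whose scan executes the routine, for every order and all standard rows satisfying (3). Every pivot is plain, with pivot entry 1 and violation $1/2$. At each place in the list there are at most two possibilities for the classes of the rows and of $x$, and at the end there is one.

**Proof of Lemma 4.** For a row $S$, let $\iota_S$ be the form with entry 1 in $S$, entry $-1/2$ in the other two members of its triple if $S$ is a data row, and entry 0 elsewhere. It vanishes on $K$ when the data rows are standard. With violation $1/2$ it gives a pivot on $S$ that changes no row, which we call an *idle move*.

Giving a control row $R\ne S$ the entry $-h$ instead produces the *move* $R\leftarrow R+hS$. In adding a combination of rows to $R$, we always take the positive terms first. Then $R$ stays $\succ0$ provided its final value is $\succ0$. This takes care of the first transfer of Step 3.

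Every other instruction tests whether $\delta+z\succ0$, where $z$ is an integer combination of rows. It does not contain $Q$, and it contains $P$ with coefficient 0 or 1. We use $F$ to record the outcome. In an instruction that reduces $F$, read $F'$ for $F$ below.

*Loading.* By moves, add the positive terms of $z$ to $Q$. Then add the negatives of its other terms to $P$. The test is now whether $P\prec Q$.

*Comparison.* Let $p,q,f$ be the coordinates along the present rows $P,Q,F$, measured from the present trial solution. Scan the five constraints below. The table shows the two rows, and the values $(p,q,f)$ at the trial solution, after each pivot.

| Constraint | If $P\prec Q$ | If $Q\prec P$ |
|---|---|---|
| $p+q\ge1/2$ | $P,\ Q-P$; (1,0,0) | $P-Q,\ Q$; (0,1,0) |
| $q\ge1/2$ | $P,\ Q-P$; (0,1,0) | satisfied |
| $p\ge1/2$ | $P,\ Q$; (1,1,0) | $P-Q,\ Q$; (1,0,0) |
| $f-q/2\ge0$ | $P,\ Q$; (1,1,1) | satisfied |
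| $q\ge1/2$ | satisfied | $P,\ Q$; (1,1,0) |

*Unloading.* Undo the loading in reverse order. These moves have entry 0 in $F$, so they act alike in both cases. The rows are now standard. For a fixed $\bar x$, the trial solution is congruent to $\bar x+F$ after a successful test and to $\bar x$ after a failed one.

*Transfers.* Write a required transfer as $R\leftarrow R+\sum_{i=1}^6h_iS_i$, where $h_i=\pm1$. For each $i$, define a form $\phi$ by its values on the rows as they stand before the transfer. Start with $\iota_{S_i}$ and set

$$\phi(R)=\tau=-\iota_{S_i}(h_1S_1+\dots+h_iS_i)\in[-1,1].$$

If $R$ is a data row, also assign $-|\tau|/2$ to two other rows of its group. Take them from its own triple if $\tau>0$, and from the other triple if $\tau<0$. Then $\phi$ vanishes on $K$, and its entry in the partly changed row $R+\sum_{l<i}h_lS_l$ is $-h_i$.

With $f$ now the linear coordinate along $F$, list the two constraints

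$$(\phi-f/2)(w-\bar x)\ge0,\qquad\iota_{S_i}(w-\bar x)\ge1/2.$$

After a successful test, the first is violated by $1/2$. Its pivot adds $h_iS_i$ to $R$, and the second is then satisfied. After a failed test, the first is satisfied and the second gives an idle move. In both cases $x$ advances by $S_i$, and we replace $\bar x$ by $\bar x+S_i$.

After the last transfer, the constraint $f(w-\bar x)\ge1/2$ makes the two classes of $x$ agree. All rows remain $\succ0$ by Lemma 2. ∎

**Lemma 5.** There are integers $N$ and $\Delta_R$ $(R\ne U)$, and a finite ordered set of constraints, with the following property for every order. Take $x\in K$ and standard rows satisfying (3), and replace $U$ by

$$U^*=U+250N\kappa-\sum_{R\ne U}\Delta_RR.$$

Then $U^*\succ0$. Only the last constraint is violated, and it has pivot entry 1 and violation $1/2$. The first-column rule makes a bounded number of plain pivots and returns to a situation of the same kind, with the routine executed once.

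**Proof of Lemma 5.** We construct a list to be scanned, and reorder it at the end.

*(a) The commands.* For the present, start with $U$ rather than $U^*$. Form a list in four parts, whose members we call *commands*.

I. Two passes of idle moves through all rows except $U$ and the clock rows.

II. Moves that add to $Q$, in turn, $108\kappa$, $-27U$, $27U$ and $-108\kappa$.

III. The list of Lemma 4.

IV. 250 passes of idle moves through the data rows, with the $X$ rows first in each pass, and then one pass as in I.

Since $U\prec4\kappa$, the row $Q$ stays $\succ0$ in II. Just after $27U$ is subtracted we have $u(x)=1$. Call this trial solution *exceptional*. There we make an extra pivot on the constraint $-u\ge0$, whose nonzero entries are 27 in $Q$ and $-1$ in $U$. It is a plain pivot on $Q$ that changes no row. We count it as part of the preceding command, which it leaves satisfied.

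The value of $u(x)$ is now $-26$, and it is $-25$ at the end of II. Each of the eight instructions that reduce $U$ raises it by 3, one unit each in loading, comparison and unloading. Thus $u(x)=0$ before the exceptional trial solution, $-26\le u(x)\le-1$ after it, and $u(x)=-1$ throughout IV.

*(b) The clock.* A clock row is *in use* at the commands of an instruction that reduces it. At any command, the clock rows not in use are standard, have entry 0, and have not been added to another row.

Before each command insert a *run* of one or more *rounds*, belonging to the same part as that command. A round consists of one *tick* on each clock row, in order of index, omitting any row in use at the command before or after the run. A tick on $G_s$ is the constraint with violation $1/2$ and form

$$g_s-\tfrac12\sum g_i.$$

The sum extends over all $i\ne s$ except the row, if any, in use at the preceding command. We say that these rows are *counted*. A tick adds $G_s$ to $x$ and changes no row. After IV append a Part V, consisting of one round and a further tick on $G_1$.

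From the form of each command subtract $\frac12\sum g_i$, summed over the rows of the preceding run. Adjust its right side so that its violation at its own place is what it was before. The coordinates $g_i$ used here and in the ticks agree in the two cases of Lemma 4, so each right side is a fixed number. The action of the commands is unchanged.

We claim that the lengths of the runs can be chosen so that:

(4) Each constraint is satisfied at every earlier nonexceptional trial solution of the scan that is separated from it by at least one tick.

It suffices that its form fall by at least $1/2$ over the intervening stretch.

The form of a command falls by $1/2$ at each tick of the preceding run. The trial solutions before that run lie in finitely many classes. We can therefore choose the runs in succession, each long enough for its command.

Now consider a tick on $G_s$, with any run lengths. A complete round has at least 59 ticks and lowers the form by at least $57/2-1$. A command raises it by at most 1, and the latest command does not change it. A final segment of a round raises it by at most 1, and the part of the current round already done does not raise it. Every command but the latest is followed by a complete round. So the claim holds if the stretch contains a complete round.

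Otherwise all ticks of the stretch belong to the current or the previous round, and each is on $G_s$ or on a counted row. At most one is on $G_s$, and that one is followed by at least 57 others. The form again falls by at least $1/2$. This proves (4).

*(c) The return.* Lengthen the first run of IV by $N$ rounds. Below, $N$ is large and $O(1)$ denotes a quantity bounded independently of $N$. Each added round lowers the form of every later constraint by at least 29. Hence (4) persists, and the constraints after these rounds have slack at least $29N-1$ at the nonexceptional trial solutions before them.

At the end of V we have

$$x\equiv-U+\sum_{R\ne U}\Delta_RR,$$

where $\Delta_R=N+O(1)$ for the clock rows and the other $\Delta_R$ can be taken independent of $N$. This defines $U^*$, and $x+U^*\in K$. By (3), $\sum|\Delta_R|R\prec(244N+O(1))\kappa$, so $U^*\succ0$.

We now make IV and V change $U$ into $U^*$. Each of the 250 passes is to add $N\kappa$. The next pass is to subtract $\Delta_RR$ for the rows it visits, and the last 61 ticks are to do the same for the clock rows. All intermediate values are $\succ0$.

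To achieve this, add $\mu(u+1)$ to the left side of each constraint in IV and V. Choose $\mu$ separately for each, so that its form vanishes on the intended new value of the row $U$. That row then has the required entry. No other entry changes, and no slack changes where $u=-1$.

We must check (4) where $u\ne-1$, which occurs only before the added rounds. In IV we have $|\mu|\le N+O(1)$, with $\mu=0$ for the ticks. In the round of V we have $\mu=0$ for $G_1$, and for $G_s$ with $2\le s\le61$,

$$\mu=\Bigl(1-\frac{s-2}{2}\Bigr)N+O(1).$$

In all these cases $-28.5N-O(1)\le\mu\le N+O(1)$. Since $-25\le u+1\le1$, the added term is at least $-28.5N-O(1)$. The slack $29N-1$ absorbs it.

The final tick on $G_1$ needs a different form. Let $N_1$ be the number of rounds in I and II, and put $\eta=1/(N_1+60)$. Use the constraint

$$g_1-\frac{1+\eta}{60}\sum_{i>1}g_i+\mu u\ \ge\ \eta-1,\tag{5}$$

where $\mu=-\eta N+O(1)$ makes the form vanish on $U^*$. The form then vanishes at the trial solution after the tick. Thus the violation is $\eta$, and the pivot acts as required. We check (4) in three cases.

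- Before the exceptional trial solution, $u=0$. A complete round changes the left side by $-\eta$, and an incomplete round does not lower it. It is therefore at least $-\eta N_1\ge\eta-1$.
- After that trial solution and before the added rounds, $u\le-1$. The left side is at least $\eta N-O(1)$.
- From the added rounds onward, the ticks are in cyclic order. If $61l+k\ge1$ ticks intervene, with $0\le k\le60$, the left side exceeds its value $-1$ at the final tick by $l\eta+k(1+\eta)/60\ge\eta$.

End the list with the constraint $\sum g_i\le\sum\Delta_{G_i}-1$. It is first violated just after the final tick, by 1. Its nonzero entries are $\sum\Delta_{G_i}$ in $U^*$ and $-1$ in the clock rows. It gives a plain pivot on $U^*$, which returns $x$ to $K$.

Finally, let the scan start with $U^*$, and make Part I change it back to $U$. The first round adds the terms $\Delta_{G_i}G_i$. The first pass makes the remaining additions, and the second pass makes the subtractions. As before, this only requires adding multiples of $u$ to the forms. Since $u(x)=0$ throughout I, (4) is unaffected.

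*(d) The order.* Put $-u\ge0$ first. After it put the list in reverse, except that each command is placed ahead of the tick that follows it in the scan.

The constraint $-u\ge0$ is violated only at the exceptional trial solution. At any other trial solution, (4) shows that every constraint beyond the next tick of the scan is satisfied. If a command is due, it is therefore selected when violated. Once it is satisfied, the next tick is selected. After the final tick, the closing constraint is selected. Thus the first-column rule reproduces the scan. At the start only the first tick is violated, and it is last in the order. ∎

We call the pivots of Lemma 5 a *cycle*. At the start of a cycle every row is at most a fixed multiple of $\kappa$. The pivots are bounded in number and have bounded multipliers. Hence a cycle increases $x$ by at most $C\kappa$ in the order $\succ$, for an absolute constant $C$.

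**Lemma 6.** Let $M,T\ge1$. The pairs in $(0,M]^2$ with $\Sigma>TM$ have area $O(M^2/T)$. The integer pairs in that square with $\Sigma>TM$ or $\rho>T$ number $O(M^2/T)$. The implied constants are absolute.

**Proof of Lemma 6.** Assume $\theta_1\ge\theta_2$. Fix $i$ and the first $i-1$ Euclidean quotients, and let $q$ be the denominator of the corresponding continued fraction. Then $(r_0,r_1)$ is a unimodular image of $(r_{i-1},r_i)$, and $r_0\ge qr_{i-1}$. The pairs with $0<r_i\le r_{i-1}/\tau$ therefore have area, or number, at most $M^2/(q^2\tau)$.

The quotient sequences of a given length determine disjoint subintervals of $(0,1)$, each of length at least $1/(2q^2)$. So the sum of $q^{-2}$ over them is at most 2. Taking $\tau=2^{i/4}T/11$ and summing over $i$ excludes a set of size $O(M^2/T)$.

For the remaining pairs, $r_{i-1}\le2^{1-i/2}M$ gives

$$\Sigma\le\frac{TM}{11}\sum_{i\ge1}2^{1-i/4}<TM.$$

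For integer pairs $\rho$ is the greatest common divisor, and at most $\sum_{k>T}(M/k)^2$ pairs have $\rho>T$. ∎

**Proof of Theorem 1.** Choose coordinates in $\mathbb Z^{78}$ so that the unit vectors are the reference rows, with $U^*$ in place of $U$. Consider the cost vectors for which the inequalities (3) hold strictly between the costs of the reference rows. They form an open cone.

This cone is nonempty. Give the $Y$ rows cost 8, the rows $X_{j1}$ cost 23, the row $Q$ cost 2, and the other reference rows cost 1. It lies in the nonnegative orthant, since (3) makes every row and $U^*$ positive. Choose an integer vector $\xi$ such that the cone contains $\xi+[0,2/\varepsilon]^{78}$.

Write $w=(w',w_{79},w_{80})$ and put

$$v(w)=w_{79}-w'\xi-Hw_{80},$$

where the positive integer $H$ will be chosen last. The columns of $A^0$, before denominators are cleared, are as follows in order.

1. For each constraint $\phi\ge\gamma$ of Lemma 5 except the last, $\phi(w')+\gamma w_{80}\ge\gamma$.
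2. For the last one, $\phi(w')+\frac12w_{80}-\frac12v(w)\ge0$.
3. The constraints $v(w)\ge1$ and $w_{80}\ge1$.

All are tight at $w^*=(0,H+1,1)$, and every feasible real vector is componentwise at least $w^*$. This proves the assertion about $w^*$.

At $x=0$ the first violated column is $v\ge1$. It gives a plain pivot on the unit vector $e_{79}$. Afterward $x=e_{79}$, and the rows are $e_{79}$, $w^*-x$, and $e_i+\xi_ie_{79}$ for $i\le78$. These last rows span a copy of $\mathbb Z^{78}$ on which $v$ and $w_{80}$ vanish. Their costs are $b_i+\xi_ib_{79}$.

Put $B=1$ in case (i). With probability at least $1-\varepsilon/2$ we have $b_{79}\ge\varepsilon B/2$. The costs $b_i+\xi_ib_{79}$ then lie in the cone, and Lemma 5 applies to the copy with the induced order.

The two additional rows do not disturb its cycles. The entry of $e_{79}$ is always 0 or $-1/2$. The entry of $w^*-x$ equals the violation, so a pivot changes this row into $w^*$ minus the new trial solution. Thus the pivots remain plain in the whole tableau as long as the new trial solution costs less than $w^*$. By Lemma 1, both algorithms follow the cycles for at least that long.

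The initial cost $\theta_j$ of $\kappa_j$ is the component of $b$ belonging to $X_{j1}$, plus terms involving neither that of $X_{11}$ nor that of $X_{21}$. Hence $(\theta_1,\theta_2)$ has density, or point probabilities, at most $B^{-2}$. Also $\theta_j\le LB$ for some $L\ge1$ depending only on $\xi$.

By Lemma 6 there is a $T$, independent of $B$ and $H$, such that $\Sigma\le TLB$ and $\rho\le T$ outside a further event of probability at most $\varepsilon/2$. In case (i), moreover, $\rho=0$ almost surely. Lemma 3 now gives, during the first $t$ cycles,

$$xb\le B+C(90TLB+2\rho t).$$

The right side is at most $C'B$, with $C'$ independent of $B$ and $H$. This holds for every $t$ in case (i), and for $t\le B$ in case (ii). On the other hand, $w^*b\ge\varepsilon HB/2$. Taking $H>2C'/\varepsilon^2$ gives $xb<\varepsilon\,w^*b$ throughout these cycles, so both algorithms perform all of them. ∎

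**Remark 1.** If the distribution of $b$ is at most $\Phi$ times the uniform one, the conclusions hold with probability at least $1-\Phi\varepsilon$. One system thus serves for all independent uniform perturbations of a prescribed width within the cube, wherever they are centered.

Nothing of this kind happens to Glover's method in the plane.

**Theorem 2.** Let $m=2$, and suppose that (1) is feasible. The number of iterations of Glover's method is bounded in terms of $A$ and $c$ alone, for all real $b>0$ and all choices of violated columns.

**Proof of Theorem 2.** The current variables are the integer affine functions $t_1,t_2$ defined by $w=x+t_1d^1+t_2d^2$. They are nonnegative at every feasible integer vector [4, Section 4].

Consider any pivot, say on $d^1$, including one in the recovery phase. It leaves $t_2$ unchanged. Afterward the selected column has integer entries $p$ and $-q$ and slack $\sigma$, where $0\le q,\sigma<p$. Thus

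$$t_1=(\phi-\gamma+qt_2-\sigma)/p.$$

Since $1+q\le p$, induction shows that the linear coefficients of $t_1,t_2$ are at most $\max|a_{ij}|$ in absolute value, and that their constant terms are at most $\max|c_j|$. Here $a_{ij}$ and $c_j$ are the original data. Nonnegativity at one fixed feasible integer vector bounds the constant terms below.

Hence $x$ lies in a finite set determined by $A$ and $c$. Each iteration is finite and strictly increases $x$, by Remark 5 and Theorem 5 of [4], whose proofs do not require integer costs. ∎

## 6. Example Problem and Comments.

The mechanism of Section 3.1 can be seen by itself in four variables.

**Example Problem.** Minimize $wb$ subject to $w\ge0$, $w$ integer, and

$$\begin{aligned}2w_1-w_2-w_3+w_4&\ge1,\\-w_1+2w_2-w_3&\ge0,\\-w_1-w_2+2w_3&\ge0.\end{aligned}$$

The constraints sum to $w_4\ge1$, so the optimum is $w^*=(0,0,0,1)$. If $b_4>k(b_1+b_2+b_3)$ for a positive integer $k$, the first $3k$ iterations are plain pivots on the first three rows in rotation. The fourth row remains $w^*-x$.

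The number of iterations is therefore unbounded as $b$ varies. But the condition on $b$ has probability only $1/(24k^3)$ under uniform costs. In Theorem 1 the algorithm produces ever cheaper rows by its own pivots, and no such coincidence in the data is needed.

Theorem 1 depends on the rule of choice. Selecting $w_{80}\ge1$ at the second iteration would solve its problem at once. Also, only finitely many nonnegative integer vectors cost less than $w^*$. An infinite run must therefore violate nonnegativity constraints, and in our construction the first-column rule never reaches them. We have not determined whether a similar result holds for a rule that visits all columns cyclically, nor the least number of variables for which Theorem 1 holds.
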